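\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mo}{\operatorname{mo}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Exact almost sure rates and consistency criteria for quantile-based entropy estimators under length-biased sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lifetimes and sizes are often recorded with probability proportional to their value. Pavithradas and Rajesh introduced two estimators of the quantile-based Shannon entropy for such data and stated almost sure error bounds whose best order is $(\log\log n/n)^{1/3}$. We show that the same estimators, with smaller bandwidths, obey an exact law of the iterated logarithm at the rate $(\log\log n/n)^{1/2}$, with the constant given by the semiparametric information bound. The results are uniform in the bandwidth. For the second estimator the density may have jumps, and may vanish or be infinite at the ends of its support. For that estimator we also find a necessary and sufficient condition for strong consistency, valid for every density with finite entropy. Several quantile models illustrate the results.
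\end{abstract}

\end{frontmatter}

\section{Introduction}
\noindent
Entropy is the usual numerical summary of the uncertainty in a probability distribution. For a positive random variable $X$ with density $f$ and distribution function $F$, \cite{shannon} defined it as
\begin{equation}\label{H}
H(X)=-\int f(x)\log f(x)\,dx .
\end{equation}
Its estimation from a direct sample is well developed. Estimators have been built from spacings \citep{vasicek,vanes}, kernels \citep{hallmorton,eggermont} and nearest neighbours \citep{berrett}. A common method, which we also use, is to compare the estimator with the sample mean of $-\log f$. Almost sure results that are uniform in the bandwidth were obtained by \cite{ginemason} for smooth integral functionals and by \cite{be} for \eqref{H}.

Many lifetime models are specified through the quantile function $Q(u)=\inf\{x:F(x)\ge u\}$ and its almost everywhere derivative $q=1/f(Q)$, the quantile density. In these terms \eqref{H} becomes
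\begin{equation}\label{xi}
\xi=\int_0^1\log q(u)\,du,
\end{equation}
the quantile-based entropy of \cite{sunoj}. For direct samples, \cite{bekl} inserted a kernel estimator of $q$ into a trimmed version of \eqref{xi}. They proved convergence in probability and asymptotic normality for twice differentiable $q$ and a fixed amount of trimming.

In prevalent cohort studies, renewal processes and transect surveys, large values of $X$ are more likely to be observed than small ones. The observed variable $Y$ then has the length-biased density
\begin{equation}\label{g}
g(y)=yf(y)/\mu,\qquad y>0,\qquad \mu=E(X)<\infty .
\end{equation}
Estimators of $F$, $Q$, $f$ and $q$ in this model were studied by \cite{cox}, \cite{sen}, \cite{jones} and \cite{akbari}, respectively. Entropy estimators were considered by \cite{oliazadeh}, who proved strong consistency, and by \cite{rajesh}. The general theory of integral functionals \citep{birge,laurent} gives root-$n$ estimators at lower smoothness than we treat. It uses specially corrected estimators and smooth integrands, whereas here both the logarithm and the weight $1/y$ may be singular.

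The closest work is \cite{pr}. They inserted the two quantile density estimators of \cite{akbari} into \eqref{xi}, obtaining estimators $\hat\xi_1$ and $\hat\xi_2$. Put
\[
\lambda_n=\Big(\frac{2\log\log n}{n}\Big)^{1/2}.
\]
Assuming bounded second derivatives and $E(Y^{-2})<\infty$, they stated the almost sure bound $\mathcal O(h^2\vee\lambda_n/h)$ for $\hat\xi_2$ with bandwidth $h$. For $\hat\xi_1$ they stated the same bound divided by a lower bound $\gamma_n$ for the density. No bandwidth makes these bounds smaller than order $\lambda_n^{2/3}$.

The aim of this paper is to find the exact behaviour of the two estimators. We give conditions under which each of them satisfies
\begin{equation}\label{lil}
\limsup_{n\to\infty}\ \pm\frac{\hat\xi-\xi}{\lambda_n}=\sigma\quad\text{a.s.},\qquad
\sigma^2=\mu\int_0^1\frac{(\log q(u)-\xi)^2}{Q(u)}\,du .
\end{equation}
We also prove that, for any density with finite entropy and $h=n^{-a}$ with $0<a\le1/2$, the estimator $\hat\xi_2$ is strongly consistent if and only if
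\[
E\big(Y^{-1/(1-a)}\big)<\infty\quad\text{and}\quad E\big((\log^+Y)^{1/a}\big)<\infty .
\]
The faster rate is possible because the first-order errors of the quantile density estimator largely cancel on integration. A supremum-norm bound does not capture this. Our proofs do not use the bounds of \cite{pr}, and we show that their bound for $\hat\xi_2$ fails for large bandwidths.

Section \ref{sec2} recalls the quantile density estimators and lists the assumptions. Section \ref{sec3} contains the results and their proofs. Section \ref{sec4} applies them to some quantile models and compares them with the earlier bounds. Section \ref{sec5} concludes.

\section{Quantile density estimation}\label{sec2}
\noindent
Let $Y_1,Y_2,\ldots$ be independent with density \eqref{g}, and let $Y_{1:n}<\dots<Y_{n:n}$ be the order statistics of the first $n$. Put $W_i=\mu/Y_i$ and $\bar W=n^{-1}\sum_{i\le n}W_i$, so that $\bar W\to1$ a.s. The estimator of \cite{cox}, in which $\mu$ cancels, is
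\[
F_n(x)=\frac1{n\bar W}\sum_{i=1}^nW_i\one\{Y_i\le x\}.
\]
Let $Q_n$ be its quantile function, let $T_i=F_n(Y_{i:n})$, and write $K_h(x)=K(x/h)/h$ for a kernel $K$. The density estimator of \cite{jones} is $f_n(x)=\int K_h(x-y)\,dF_n(y)$. The estimators of \cite{akbari} are
\begin{equation}\label{qn}
q_{1n}(u)=\frac1{f_n(Q_n(u))},\qquad
q_{2n}(u)=\sum_{i=1}^{n-1}K_h(T_i-u)(Y_{i+1:n}-Y_{i:n}).
\end{equation}

We write $\ell=\log q$, $\omega=\mu/Q$, $U_i=F(Y_i)$ and $d(u)=u\wedge(1-u)$. Then $U_i$ has density $1/\omega$ on $(0,1)$, and almost surely $Y_i=Q(U_i)$ and $W_i=\omega(U_i)$. The Stieltjes measure of $Q$ satisfies $dQ\ge q\,du$; it has a singular part if, for example, the support has gaps. Let $\ell^*(u)$ be the supremum of the means of $|\ell|$ over subintervals of $(0,1)$ containing $u$. Lebesgue measure is denoted by $|\cdot|$.

\section*{Assumptions}
\noindent Each result uses only the assumptions that it names.
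\begin{enumerate}
\item $K$ is a probability density of bounded variation that is zero outside $(-1,1)$ and has mean zero. For some $\kappa\in(0,1)$, $K\ge\kappa$ on $[-\kappa,\kappa]$.
\item The entropy is finite, that is, $\int_0^1|\ell|<\infty$.
\item $E(Y^{-p})<\infty$ for a given $p>1$. We put $\rho_n=n^{1/p-1}$.
\item $f$ is bounded, and $K$ is absolutely continuous with a derivative of bounded variation.
\item $\int_0^1\ell^*(u)^pQ(u)^{1-p}\,du<\infty$.
\item $Q$ is locally absolutely continuous and $\ell=v+\ell_0$. Here the sums $\sum_i|v(u_i)-v(u_{i-1})|^2$ are bounded over all finite increasing sequences in $(0,1)$, and $\ell_0$ is locally absolutely continuous with $|\ell_0'|\le C/d$.
\end{enumerate}

\section*{Remark}
\noindent
The positivity in Assumption 1 and the smoothness of $K$ in Assumption 4 are additional to the kernel conditions of \cite{pr}. The Epanechnikov kernel used there has both properties.

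Assumption 5 is a moment condition. By H\"older's inequality and the Hardy--Littlewood maximal theorem, it holds if $E(Y^{-p-\delta})<\infty$ for some $\delta>0$ and $\ell$ belongs to every $L^r$, $r<\infty$. If $\ell\in L^p$ and $q$ is monotone near $0$, then under Assumption 3 it is equivalent to $\int|\ell|^pQ^{1-p}<\infty$, which for $p=2$ says only that $\sigma<\infty$. Indeed, $\ell^*(u)\le C+u^{-1}\int_0^u|\ell|$ near $0$ in that case, and Hardy's inequality applies because $Q^{1-p}$ decreases.

Assumption 6 with $v=0$ is the tail condition of \cite{csorgo}. The term $v$ may be any sum of a function of bounded variation and a H\"older function of order $1/2$. This assumption implies $|\ell|\le C\log(e/d)$. If $f''$ and $q''$ are bounded and $E(Y^{-2})<\infty$, as in the treatment of $\hat\xi_2$ by \cite{pr}, then $\ell$ is Lipschitz, and Assumptions 2, 3, 5 and 6 hold with $p=2$.

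\section{Entropy estimation}\label{sec3}
\noindent
We compare both estimators with the unobservable weighted mean
\[
\xi_n^\circ=-\int\log f\,dF_n=\xi+\frac1{n\bar W}\sum_{i=1}^n\psi(Y_i),\qquad
\psi(y)=-\frac\mu y\big(\log f(y)+\xi\big).
\]
Here $E\psi(Y)=0$ and $E\psi(Y)^2=\sigma^2$. If $\sigma<\infty$, then $\xi_n^\circ$ satisfies \eqref{lil} by the Hartman--Wintner theorem. Along $f_\theta\propto fe^{\theta s}$ with $s$ bounded, the score of $Y$ at $\theta=0$ is $s(Y)-Es(Y)$, and the derivative of the entropy is $E[\psi(Y)s(Y)]$. Hence $\psi$ is the efficient influence function and $\sigma^2$ is the information bound \citep[Chapter 25]{vaart}.

Below, $C$ and the constants in $\mathcal O$ do not depend on $n$, $h$ or a cell index $j$. The first estimator is
\begin{equation}\label{xi1}
\hat\xi_1=\int_0^1\log q_{1n}(u)\,du=-\int\log f_n\,dF_n .
\end{equation}
Extend $f$ by zero to the real line, and define
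\[
\eta(h)=\sup_{|t|\le h}\int\Big(\sqrt{f(x+t)}-\sqrt{f(x)}\Big)^2dx .
\]

\begin{theorem}\label{thm1}
Under Assumptions 1, 3 and 4, almost surely and uniformly in $1/n\le h\le1$,
\[
\hat\xi_1-\xi_n^\circ=\mathcal O\Big(\eta(h)\log n+\frac{\log^3n}{nh}+\rho_n\log^2n\Big).
\]
\end{theorem}

\begin{proof}
Put $L=\log n$, $R=\eta(h)+L^2/(nh)+\rho_nL$, $x_n=n^{-1/p}$ and $P_n=\bar WF_n$. We must show that the difference is $\mathcal O(LR)$.

\emph{Step 1: three almost sure events.} Assumption 3 gives $Y_{1:n}>x_n$ for all large $n$. Also, for all large $n$,
\begin{equation}\label{flow}
f(Y_i)\ge n^{-3}(1+Y_i)^{-3}\qquad(i\le n),
\end{equation}
since by \eqref{g} this fails with probability $\mathcal O(n^{-2})$. Finally, put $w(B)=1/(x_n\vee\inf B)$. For all large $n$ and all intervals $B\subset(-\infty,2n]$,
\begin{equation}\label{bern}
|P_n(B)-F(B)|\le C\sqrt{F(B)w(B)L/n}+Cw(B)L/n .
\end{equation}
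To prove this, note that $W_i\one\{Y_i\in B,Y_i>x_n\}$ is at most $\mu w(B)$ and has second moment at most $\mu w(B)F(B)$. Its mean is $F(B)$ unless $\inf B<x_n$, and then the deficit is at most
\[
F(x_n)\le x_n^{p-1}E(X^{1-p})\le C\rho_n=Cw(B)/n .
\]
Bernstein's inequality and the Borel--Cantelli lemma give \eqref{bern} for the $\mathcal O(n^6)$ intervals with ends in $n^{-2}\mathbb Z\cap[0,2n]$. Any other interval can be bracketed by two of these, at a cost $\mathcal O(n^{-2})$ in $F$-measure and a factor at most $2$ in $w$. This proves \eqref{bern}. Since $P_n$ and $F$ give mass at most $\mu/x$ to $(x,\infty)$, it follows also that $(\bar W-1)^2=\mathcal O(R)$.

\emph{Step 2: comparison of $f_n$ with a step function.} Choose an integer power $b$ of $2$ with $h\le b<2h$. For $1\le j\le n/b$ let $B_j=((j-1)b,jb]$ and $B_j^*=((j-2)b,(j+1)b]$, and put
\[
\epsilon_j=\frac{w(B_j^*)L}{nb},\qquad c_j=\frac{F(B_j^*)}{3b}+\epsilon_j,\qquad
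H_j=\int_{B_j^*}(\sqrt f-\sqrt{c_j})^2+b\epsilon_j .
\]
Then $|\log c_j|\le CL$ and $H_j\le7bc_j$. If $\bar f$ is the mean of $f$ on an interval $B$, expanding the squares gives
\[
\int_B\Big(\sqrt f-\sqrt{\bar f}\Big)^2\le\frac1{|B|}\int_B\int_B\Big(\sqrt{f(x)}-\sqrt{f(y)}\Big)^2dx\,dy .
\]
Moreover $\eta(3b)\le36\eta(h)$ and $\sum_jw(B_j^*)\le C(1/x_n+L/b)$. Therefore
\begin{equation}\label{sumH}
\sum_jH_j\le CR .
\end{equation}

Let $\nu_j$ be the signed measure $P_n-c_j\,dx$ on $B_j^*$. By \eqref{bern} and the Cauchy--Schwarz inequality, $|\nu_j(B)|\le C\sqrt{bc_jH_j}$ for every interval $B\subset B_j^*$. In particular $P_n(B_j)\le Cbc_j$. For $x\in B_j$,
\[
z(x):=\frac{\bar Wf_n(x)}{c_j}-1=\frac1{c_j}\int K_h(x-y)\,\nu_j(dy).
\]
Both $K$ and $K'$ have bounded variation, so integration by parts gives $|z|+b|z'|\le C\sqrt{H_j/(bc_j)}$ almost everywhere on $B_j$. The function $z$ is Lipschitz, and a second integration by parts gives $|\int_{B_j}z\,d\nu_j|\le CH_j$.

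At every observation,
\begin{equation}\label{self}
\kappa\mu/(nY_i)\le\bar Wf_n(Y_i)\le Cn .
\end{equation}
Thus $1+z\ge n^{-C}$, and hence $|\log(1+z)-z|\le CLz^2$, at the observations in $B_j$. These bounds give
\[
\int_{B_j}\log(1+z)\,dP_n=\int_{B_j}(\bar Wf_n-c_j)\,dx+\mathcal O(LH_j).
\]
The integral of $\bar Wf_n$ outside $(0,n]$ is at most $P_n((0,h])+C/n$. This is $\mathcal O(R)$ by \eqref{bern}, because $F(h)\le\eta(h)$. Let $\varphi$ equal $c_j$ on $B_j$. Summing over $j$, we obtain
\begin{equation}\label{partone}
\int_{(0,n]}\log\frac{\bar Wf_n}{\varphi}\,dP_n=\bar W-\int_0^n\varphi+\mathcal O(LR).
\end{equation}

\emph{Step 3: comparison of the step function with $f$.} By Step 1, all observations in $(0,n]$ eventually lie in $A=\{x\in(x_n,n]:f(x)\ge n^{-7}\}$. On $A$ we have $|\log(\varphi/f)|\le CL$, and so
\[
\Big|f\log\frac\varphi f-(\varphi-f)\Big|\le CL(\sqrt\varphi-\sqrt f)^2,\qquad
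f\log^2\frac\varphi f\le CL^2(\sqrt\varphi-\sqrt f)^2 .
\]
Also $F(A^c)=\mathcal O(R)$ and $\varphi\le2f+2(\sqrt\varphi-\sqrt f)^2$. By \eqref{sumH}, the variables $W_i\one_A(Y_i)\log(\varphi/f)(Y_i)$ therefore have mean $\int_0^n\varphi-1+\mathcal O(LR)$. They are bounded by $Cn^{1/p}L$, and their second moment is at most $Cn^{1/p}L^2\sum_jH_j$. By Bernstein's inequality, their average almost surely differs from its mean by
\[
\mathcal O\Big(\big(\rho_nL^3\textstyle\sum_jH_j\big)^{1/2}+\rho_nL^2\Big)=\mathcal O(LR),
\]
simultaneously for the $\mathcal O(L)$ possible values of $b$. Hence
\begin{equation}\label{parttwo}
\int_{(0,n]}\log\frac\varphi f\,dP_n=\int_0^n\varphi-1+\mathcal O(LR).
\end{equation}

By \eqref{flow} and \eqref{self}, the observations beyond $n$ contribute at most $C\sup_{y>n}y^{-1}\log y=\mathcal O(L/n)$ in absolute value to $\int\log(\bar Wf_n/f)\,dP_n$. Adding \eqref{partone} and \eqref{parttwo} now gives
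\[
\bar W(\xi_n^\circ-\hat\xi_1)+\bar W\log\bar W=\int\log\frac{\bar Wf_n}f\,dP_n=\bar W-1+\mathcal O(LR).
\]
The theorem follows, since $\bar W\log\bar W-(\bar W-1)=\mathcal O((\bar W-1)^2)=\mathcal O(R)$.
\end{proof}

The version of $Q_n$ in \cite{sen}, used by \cite{pr} for $\hat\xi_1$, is shifted by one order statistic. The theorem holds for it too. The masses $m_i=T_i-T_{i-1}$, with $T_0=0$, decrease in $i$, and $|\log f_n(Y_{i:n})|\le CL+\log(1/m_i)$. With $m_{n+1}=0$, the shift therefore changes \eqref{xi1} by at most
\[
CLm_1+\sum_i(m_i-m_{i+1})\big(CL+\log(1/m_i)\big)=\mathcal O(Lm_1)=\mathcal O(L\rho_n).
\]

\begin{corollary}\label{cor1}
Let Assumptions 1, 3 and 4 hold with $p>2$, and let $\eta(h)=\mathcal O(h^s)$ for some $s>1$. Fix $1/(2s)<a_1\le a_2<1/2$. For any bandwidths $h_n\in[n^{-a_2},n^{-a_1}]$, which may depend on the data, $\hat\xi_1$ satisfies \eqref{lil} and $\sqrt n(\hat\xi_1-\xi)\to N(0,\sigma^2)$ in distribution.

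The conditions on the distribution hold, with $s=2r/(r+1)$, if $f''$ is bounded on $(0,\infty)$, $E(Y^{-2})<\infty$ and $E(X^r)<\infty$ for some $r>1$.
\end{corollary}

\begin{proof}
Theorem \ref{thm1} gives $\hat\xi_1-\xi_n^\circ=o(n^{-1/2})$ a.s. By H\"older's inequality, $\mu<\infty$ implies $\int f^{2/3}<\infty$. Since $f$ is bounded, $\log f(X)$ then has all moments. Together with $E(X^{1-p})<\infty$ this gives $\sigma<\infty$, and the first assertion follows.

Under the second set of conditions, $f$ is bounded and is Lipschitz near $0$. Since $\int f(x)x^{-1}dx<\infty$, we have $f(x)\le Cx$, so Assumption 3 holds for every $p<3$. Taylor's formula and $f(x\pm t)\ge0$ give $|f'(x)|\le f(x)/t+Ct$ for $0<t\le x$. Taking $t=x\wedge\sqrt{f(x)}$ shows that $|(\sqrt f)'(x)|\le C(1+x^{-1/2})$ wherever $f>0$. Splitting the integral defining $\eta$ at $h$ and at $M\ge1$, we get
\[
\eta(h)\le Ch^2\big(M+\log(1/h)\big)+CM^{-r}.
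\]
Take $M=h^{-2/(r+1)}$.
\end{proof}

Without the extra moment, the last calculation still applies with $r=1$ and gives $\eta(h)=\mathcal O(h)$. The bandwidth $n^{-1/2}\log n$ then yields $\hat\xi_1-\xi=\mathcal O(n^{-1/2}\log^2n)$ a.s.

We now turn to the second estimator. We study it together with a version in which $q_{2n}$ is held constant near $0$ and $1$:
\begin{equation}\label{xi2}
\hat\xi_2=\int_0^1\log q_{2n}(u)\,du,\qquad \tilde\xi_2=\int_0^1\log\tilde q_{2n}(u)\,du,
\end{equation}
where $\tilde q_{2n}(u)=q_{2n}((u\vee9h)\wedge(1-9h))$. This boundary device is that of \cite{bekl}, with the trimming now tied to the bandwidth.

For an interval $I\subset(0,1)$ let $\bar q_I=|I|^{-1}\int_IdQ$, and put
\[
\Delta(I)=\int_I\log\frac{\bar q_I}{q(u)}\,du,\qquad \mo(I)=\inf_c\int_I|\ell-c| .
\]
Thus $\Delta(I)$ is the gain in entropy when $f$ is flattened over the corresponding range of quantiles. Call $I$ \emph{admissible} if its distance from $\{0,1\}$ is at least $|I|/3$. Define
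\[
\Omega(h)=\sup\sum_i\Delta(A_i)+\mo((0,h))+\mo((1-h,1)),
\]
where the supremum is over finite families of disjoint admissible intervals $A_i$ of length at most $h$. The function $\Omega$ is nondecreasing. The boundary error of $\hat\xi_2$ will be measured by
\[
\Lambda_n(h)=\Delta((0,12h))+\Delta((1-12h,U_{n:n})).
\]

Let $\phi(z)=e^z-1-z$, and consider the nonnegative measures
\[
\Phi_c(dt)=e^{-c}\,dQ(t)-(1+\ell(t)-c)\,dt\ \ge\ \phi(\ell(t)-c)\,dt .
\]
Minimizing over $c$ gives $\Delta(I)=\min_c\Phi_c(I)$, so $\Delta$ increases with $I$. Since $3\phi(z)\ge z^2\wedge|z|$, we also have
\begin{equation}\label{young}
\epsilon\,\mo(I)\le3\Delta(I)+\epsilon^2|I|\qquad(0\le\epsilon\le1).
\end{equation}

\begin{lemma}\label{lemO}
Under Assumption 2, $\Omega(h)\to0$ as $h\to0$. Under Assumption 6, $\Omega(h)=\mathcal O(h)$.
\end{lemma}

\begin{proof}
Let $q_h^*(u)$ be the supremum of $\bar q_I$ over admissible $I\ni u$ with $|I|\le h$. The supremum in $\Omega(h)$ is at most $\int\log^+(q_h^*/q)$, and $q_h^*\to q$ almost everywhere. If $u\le1-x$, every admissible $I\ni u$ lies in $(0,1-x/4]$. This set has $dQ$-measure at most $4\mu/x$, by Markov's inequality. The weak maximal inequality gives $|\{q_1^*>z\}|\le x+8\mu/(xz)$. Taking $x=z^{-1/2}$ shows that $\log^+q_1^*$ is integrable. Dominated convergence and $\ell\in L^1$ now prove the first assertion.

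Under Assumption 6, Hoeffding's lemma gives $\Delta(I)\le|I|(\osc_I\ell)^2/8$, where $\osc$ denotes oscillation. For disjoint intervals of length at most $h$ we have $\sum_i|A_i|(\osc_{A_i}v)^2\le Ch$. If $I$ is admissible and $|I|\le h$, then $\osc_I\ell_0\le C(1\wedge h/d(u))$ for all $u\in I$. The square of this bound has integral $\mathcal O(h)$ over $(0,1)$. Finally, $\int_0^h|\ell(u)-\ell(h)|\,du\le C\int_0^h(1+\log(h/u))\,du=\mathcal O(h)$, and the same holds at the other end.
\end{proof}

Put $\Gamma(t)=(n\bar W)^{-1}\sum_{i\le n}W_i\one\{U_i\le t\}$ and $\alpha(t)=\Gamma(t)-t$. For $m$ a power of $2$, let
\[
t_j=j/m,\qquad I_j=(t_{j-1},t_j],\qquad e_j=m\,\osc_{[t_{j-1},t_j]}\alpha .
\]
The next lemma controls these increments down to the scale $\rho_n$, with no logarithmic loss.

\begin{lemma}\label{lemE}
Let Assumption 3 hold with $1<p\le2$, and let $A>0$. Almost surely, uniformly in $m\le A/\rho_n$,
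\[
\max_je_j\to0,\qquad \frac1m\sum_{j=1}^me_j^2=\mathcal O(\rho_n).
\]
\end{lemma}

\begin{proof}
The value of $e$ on a cell is at most the average of its values on the two halves. Both quantities therefore increase with $m$. Let $N$ run through the powers of $2$, and let $N/2<n\le N$. It suffices to take for $m$ the least power of $2$ with $m\ge A/\rho_N$. Put $z=N^{1/p}$, so that $N/m\asymp z$.

Let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process independent of the data. The points $(\tau_i,U_i)$ form a Poisson process with intensity $ds\,dt/\omega(t)$. Define
\[
S(s,t)=\sum_{\tau_i\le s}W_i\one\{U_i\le t,\,W_i\le z\}-s\int_0^t\one\{\omega\le z\},
\]
and let $M_j$ be the supremum of $|S(s,t)-S(s,t_{j-1})|$ over $s\le2N$ and $t\in I_j$. The $M_j$ are independent. Doob's inequality, applied in $s$ and then in $t$, bounds their second and fourth moments by constant multiples of those of $S(2N,t_j)-S(2N,t_{j-1})$. This centred variable has $r$th cumulant $2N\int_{I_j}\omega^{r-1}\one\{\omega\le z\}$ for $r\ge2$. Hence
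\[
\sum_jEM_j^2\le CN\,E[W^2;W\le z]\le Cz^2 .
\]
Applying the Cauchy--Schwarz inequality to the squared second cumulant, we also get
\[
\begin{aligned}
z^{-4}\sum_jEM_j^4&\le Cz^{-4}\Big(N\,E[W^4;W\le z]+\frac{N^2}mE[W^3;W\le z]\Big)\\
&\le Cz^{p-3}E[W^3;W\le z].
\end{aligned}
\]
The sum of the last expression over $N$ is at most $CE(W^p)<\infty$. Markov's inequality for $\max_jM_j^4$, Chebyshev's inequality for $\sum_jM_j^2$ and the Borel--Cantelli lemma give
\begin{equation}\label{M}
\max_jM_j=o(z),\qquad\sum_jM_j^2=\mathcal O(z^2)\qquad\text{a.s.}
\end{equation}
Since $N|\{\omega>z\}|=NE[W;W>z]=o(z)$, the numbers $M_j'=2M_j+2N|I_j\cap\{\omega>z\}|$ also satisfy \eqref{M}.

Eventually $\tau_n\le2N$ and $W_i\le z$ for all $i\le N$. The function $S_0(t)=n\bar W\Gamma(t)-\tau_nt$ then has oscillation at most $M_j'$ on $[t_{j-1},t_j]$. Since $n\bar W\alpha(t)=S_0(t)-tS_0(1)$,
\[
e_j\le\frac Cz\Big(M_j'+\frac1m\sum_iM_i'\Big).
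\]
Thus $\max_je_j\to0$ and $\sum_je_j^2=\mathcal O(1)$. As $1/m\asymp\rho_n$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm2}
Let Assumptions 1--3 hold with $1<p\le2$. Let $c_0>0$ and $\bar h_n\to0$. The following statements hold almost surely, uniformly in $c_0\rho_n\le h\le\bar h_n$.
\begin{itemize}
\item[(i)] $\int_0^1|\log\tilde q_{2n}-\log q|\to0$. In particular, $\tilde\xi_2\to\xi$.
\item[(ii)] $\hat\xi_2-\tilde\xi_2=\mathcal O\big(h+\Omega(24h)+\Lambda_n(h)\big)$.
\item[(iii)] If Assumption 5 also holds, then
\[
\tilde\xi_2-\xi_n^\circ=\mathcal O\big(h+\Omega(24h)\big)+o(\lambda_n).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Choose $m$ so that $b=1/m$ satisfies $2h\le b<4h$. By Lemma \ref{lemE}, we may suppose that $\max_je_j$ is smaller than any prescribed positive constant. Write $\Omega=\Omega(24h)$. Let $a_j$ be the mean of $\ell$ on $I_j$, and let $\ell_m$ equal $a_j$ on $I_j$. Put
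\[
J_j=(\Gamma(t_{j-1}),\Gamma(t_j)],\quad I_j^*=I_{j-1}\cup I_j\cup I_{j+1},\quad e_j^*=e_{j-1}+e_j+e_{j+1},
\]
omitting indices outside $1,\ldots,m$. The $J_j$ partition $(0,1]$, and $\big||J_j|-b\big|\le be_j$. If $I\supset I_j$ is an interval of at most six cells, then $\int_I|\ell-a_j|\le7\mo(I)$. The intervals $I_j^*$ with $3\le j\le m-2$ are admissible, so
\begin{equation}\label{sumD}
\sum_{j=3}^{m-2}\Delta(I_j^*)\le3\Omega .
\end{equation}

\emph{Step 1: a local decomposition.} Let $k(t,u)=K_h(\Gamma(t)-u)\one\{0<\Gamma(t)<1\}$ and $D(u)=\int_0^1k(t,u)\,dt$. By \eqref{qn},
\[
q_{2n}(u)=\int k(t,u)\,dQ(t).
\]
Let $u\in J_j$. Every $J_i$ is longer than $h$, so $K_h(\Gamma(t)-u)=0$ for $t\notin I_j^*$.

Suppose that $3\le j\le m-2$. Then $0<\Gamma<1$ on $I_j^*$. Put $t_u=u-\alpha(t_j)$. We have $[t_u-h,t_u+h]\subset I_j^*$, and $\Gamma(t)-u$ differs from $t-t_u$ by at most $be_j^*$ on $I_j^*$. Bounded variation gives $\int\sup_{|y|\le\delta}|K(x+y)-K(x)|\,dx\le C\delta$. Therefore
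\begin{equation}\label{D}
|D(u)-1|\le Ce_j^*\qquad(u\in J_j,\ 3\le j\le m-2).
\end{equation}
If $j\le2$, then $|\alpha|<\kappa h/4$ on $(0,t_3]$. Hence $k(t,u)\ge\kappa/h$ for $\kappa h/4\le t-u\le3\kappa h/4$, and $D(u)\ge\kappa^2/2$. The case $j\ge m-1$ is symmetric. Thus $1/C\le D\le C$ everywhere.

For $u\in J_j$ we now have the identity
\begin{equation}\label{local}
\log q_{2n}(u)-a_j=\log D(u)+\frac1{D(u)}\int(\ell(t)-a_j)k(t,u)\,dt+\gamma(u),
\end{equation}
where $\gamma(u)=\min_cD(u)^{-1}\int k(t,u)\,\Phi_c(dt)$. Indeed, the minimum is attained at $c=\log(q_{2n}(u)/D(u))$. The middle term on the right of \eqref{local} is $\mathcal O(m\,\mo(I_j^*))$. Since $\Phi_c\ge0$,
\begin{equation}\label{gap}
0\le\gamma(u)\le Cm\,\Delta(I)\quad\text{whenever $k(\cdot,u)$ is zero outside $I$.}
\end{equation}

\emph{Step 2: the ends, and proof of (ii).} We have $9h\in J_3\cup J_4\cup J_5$ and $1-9h\in J_{m-4}\cup J_{m-3}\cup J_{m-2}$. Hence $\tilde q_{2n}=q_{2n}$ on $J_6,\ldots,J_{m-5}$. Call the remaining ten indices end indices. For each of them $I_j^*$ lies within $6b<24h$ of $0$ or $1$. By \eqref{local}, \eqref{gap} and \eqref{sumD},
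\begin{equation}\label{ends}
\int_{J_j}|\log\tilde q_{2n}-a_j|\le C(b+\Omega)\qquad\text{for every end index }j.
\end{equation}
The same argument applies to $q_{2n}$, except for the term $\gamma$ on $\mathcal E=J_1\cup J_2\cup J_{m-1}\cup J_m$. Therefore
\begin{equation}\label{diff}
\hat\xi_2-\tilde\xi_2=\int_{\mathcal E}\gamma(u)\,du+\mathcal O(b+\Omega).
\end{equation}
For $u\in\mathcal E$, the function $k(\cdot,u)$ is zero outside $(0,12h)$ or outside $(1-12h,U_{n:n})$. By \eqref{gap}, the integral in \eqref{diff} is at most $C\Lambda_n(h)$. This proves (ii).

\emph{Step 3: proof of (i).} Let $V$ be the increasing piecewise linear map that takes each $J_j$ onto $I_j$. By \eqref{sumD}--\eqref{ends},
\[
\int_0^1|\log\tilde q_{2n}-\ell_m\circ V|\le C\Big(b+\Omega+\max_je_j+\sum_{j=3}^{m-2}\mo(I_j^*)\Big).
\]
By \eqref{young}, the last sum is at most $9\Omega/\epsilon+3\epsilon$ for every $\epsilon\in(0,1]$. The right side therefore tends to zero, by Lemmas \ref{lemO} and \ref{lemE}. Also $\ell_m\to\ell$ in $L^1$, and the slopes of $V$ tend to $1$ uniformly. Approximating $\ell$ in $L^1$ by a continuous function shows that $\ell_m\circ V\to\ell$ in $L^1$. This proves (i).

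\emph{Step 4: cancellation in the interior.} Let $6\le j\le m-5$. In \eqref{local}, replace $\log D$ by $D-1$ and $1/D$ by $1$, drop $\gamma$, and integrate over $J_j$. By \eqref{D}, \eqref{gap} and \eqref{young}, the error is at most
\[
C\big(b(e_j^*)^2+e_j^*\mo(I_j^*)+\Delta(I_j^*)\big)\le C\big(b(e_j^*)^2+\Delta(I_j^*)\big).
\]
Lemma \ref{lemE} gives $b\sum_je_j^2=\mathcal O(h)$. With \eqref{sumD} and \eqref{ends}, we obtain
\begin{equation}\label{pre}
\tilde\xi_2=\sum_{j=1}^ma_j|J_j|+\Sigma+\mathcal O(h+\Omega),
\end{equation}
where
\[
\Sigma=\sum_{j=6}^{m-5}\int_{J_j}\Big\{\int(1+\ell(t)-a_j)k(t,u)\,dt-1\Big\}du .
\]
To bound $\Sigma$, let $\bar K(x)=\int_x^\infty K$. For $5\le j\le m-5$ put
\[
\chi_j(t)=\bar K\Big(\frac{\Gamma(t)-\Gamma(t_j)}h\Big)-\one\{t\le t_j\}.
\]
Then $|\chi_j|\le1$, and $\chi_j$ is zero outside $I_j\cup I_{j+1}$. If $\Gamma$ were the identity, the integral of $\chi_j$ would be $h\int xK(x)\,dx=0$. Since $\bar K$ is Lipschitz, comparison with that case gives
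\begin{equation}\label{chi}
\Big|\int\chi_j\Big|\le Cbe_j^* .
\end{equation}
For $6\le j\le m-5$ we have $\int_{J_j}k(t,u)\,du=\one_{I_j}(t)+\chi_j(t)-\chi_{j-1}(t)$ and $\int_{I_j}(\ell-a_j)=0$. Summation by parts yields
\[
\begin{aligned}
\Sigma={}&\alpha(t_5)-\alpha(t_{m-5})+\int(1+\ell-a_{m-5})\chi_{m-5}-\int(1+\ell-a_6)\chi_5\\
&+\sum_{j=6}^{m-6}(a_{j+1}-a_j)\int\chi_j .
\end{aligned}
\]
The first line is $\mathcal O(b+\Omega)$, because $\alpha(0)=\alpha(1)=0$ and only the first and last six cells are involved. For the second line, use $b|a_{j+1}-a_j|\le\mo(I_j^*)$. By \eqref{chi}, \eqref{young} and \eqref{sumD}, its absolute value is at most $C\sum_{j=6}^{m-6}e_j^*\mo(I_j^*)=\mathcal O(h+\Omega)$.

Since $\sum_ja_j|J_j|=\int\ell_m\,d\Gamma$ and $\xi_n^\circ=\int\ell\,d\Gamma$, equation \eqref{pre} becomes
\begin{equation}\label{lin}
\tilde\xi_2-\xi_n^\circ=\frac1{n\bar W}\sum_{i=1}^n\zeta_m(U_i)+\mathcal O(h+\Omega),\qquad\zeta_m=\omega\,(\ell_m-\ell).
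\end{equation}

\emph{Step 5: proof of (iii).} The variables $\zeta_m(U_i)$ have mean zero. They are bounded in absolute value by $Z_i=2W_i\ell^*(U_i)$, and $E(Z^p)<\infty$ by Assumption 5. Again let $N$ be the power of $2$ with $N/2<n\le N$, so that $m\le C/\rho_N$.

Suppose that $p<2$, and put $z=N^{1/p}$. Eventually $Z_i\le z$ for all $i\le N$. Multiplying $\zeta_m(U_i)$ by $\one\{Z_i\le z\}$ changes its mean by $o(\rho_N)$. By Kolmogorov's inequality, the probability that a centred truncated partial sum up to time $N$ exceeds $N/m$ in absolute value is at most $m^2N^{-1}E[Z^2;Z\le z]$. Summing over $m$ gives at most $Cz^{p-2}E[Z^2;Z\le z]$, which is summable over $N$. The first term on the right of \eqref{lin} is therefore $\mathcal O(h)$.

For $p=2$ we use the truncation in the proof of the Hartman--Wintner theorem by \cite{acosta}. Fix $\epsilon>0$ and put $z_n=\epsilon/\lambda_n$. Then
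\[
\sum_{n\ge3}\frac{E[Z;Z>z_n]}{n\lambda_n}\le\frac C\epsilon E(Z^2)<\infty .
\]
Kronecker's lemma gives $\sum_{i\le n}Z_i\one\{Z_i>z_N\}=o(n\lambda_n)$ a.s. Also $E[Z;Z>z_N]=o(\lambda_N)$. It remains to treat the centred versions of $\zeta_m(U_i)\one\{Z_i\le z_N\}$, which are bounded by $2z_N$. By dominated convergence, their variance is at most $\epsilon^2$ for all large $m$. By the maximal form of Bernstein's inequality, their partial sums up to time $N$ exceed $4\epsilon N\lambda_N$ in absolute value with probability at most $2(\log N)^{-4}$. There are $\mathcal O(\log N)$ values of $m$, so the total probability is summable over $N$. Since $\epsilon$ is arbitrary, the first term on the right of \eqref{lin} is $o(\lambda_n)$.
\end{proof}

The estimators \eqref{xi1} and \eqref{xi2} are numbers and do not depend on a quantile level. Part (i) gives uniformity in that level for the residual entropy function of \cite{sunoj},
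\[
u\mapsto\log(1-u)+\frac1{1-u}\int_u^1\log q .
\]
Replacing $q$ by $\tilde q_{2n}$ estimates this function strongly consistently, uniformly on $[0,1-\epsilon]$ for each $\epsilon>0$.

\begin{corollary}\label{cor2}
Let Assumptions 1, 3, 5 and 6 hold with $1<p\le2$. Consider bandwidths $c_0\rho_n\le h_n\le\bar h_n\to0$, where $h_n$ may depend on the data.
\begin{itemize}
\item[(a)] Almost surely, $\tilde\xi_2-\xi=\mathcal O(h_n+\lambda_n)$.
\item[(b)] If $p=2$ and $\bar h_n=o(\lambda_n)$, for example if $h_n=n^{-1/2}$, then $\tilde\xi_2$ satisfies \eqref{lil}.
\item[(c)] If $q(u)\asymp u^{\beta_0}$ near $0$ and $q(u)\asymp(1-u)^{\beta_1}$ near $1$, with $\beta_0,\beta_1>-1$, then (a) and (b) also hold for $\hat\xi_2$.
\end{itemize}
\end{corollary}

\begin{proof}
Assumptions 3 and 5 give $E|\psi(Y)|^p<\infty$. For $p=2$, $\xi_n^\circ$ therefore satisfies \eqref{lil}. For $p<2$, the Marcinkiewicz--Zygmund law gives $\xi_n^\circ-\xi=o(\rho_n)$. Parts (a) and (b) follow from Theorem \ref{thm2}(iii) and Lemma \ref{lemO}. In case (c), direct integration gives $\Delta((0,x))+\Delta((1-x,1))=\mathcal O(x)$. Hence $\Lambda_n(h)=\mathcal O(h)$, and Theorem \ref{thm2}(ii) applies.
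\end{proof}

For consistency alone no smoothness is needed, and the moment conditions can be determined exactly.

\begin{theorem}\label{thm3}
Let Assumptions 1 and 2 hold, and let $h=n^{-a}$ with $0<a\le1/2$. Then $\tilde\xi_2\to\xi$ a.s.\ if and only if $E(Y^{-1/(1-a)})<\infty$. Moreover, $\hat\xi_2\to\xi$ a.s.\ if and only if
\[
E\big(Y^{-1/(1-a)}\big)<\infty\quad\text{and}\quad E\big((\log^+Y)^{1/a}\big)<\infty .
\]
\end{theorem}

\begin{proof}
Put $p=1/(1-a)$, so that $h=\rho_n$. If $E(Y^{-p})=\infty$, the second Borel--Cantelli lemma gives $\limsup W_n/n^{1/p}=\infty$ a.s. Thus $T_1\ge W_n/(n\bar W)>10h$ infinitely often. For these $n$, $q_{2n}$ is zero on $(0,9h]$, and both estimators equal $-\infty$.

Now let $E(Y^{-p})<\infty$. Then $\tilde\xi_2\to\xi$ by Theorem \ref{thm2}(i). By Lemma \ref{lemE}, eventually $U_{n:n}>1-4h$, and so
\begin{equation}\label{Lam}
\Lambda_n(h)\le24h\log^+(Y_{n:n}/h)+\int_{\{d<12h\}}|\ell| .
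\end{equation}
If $E((\log^+Y)^{1/a})<\infty$, then $h\log^+Y_{n:n}\to0$ a.s., and Theorem \ref{thm2}(ii) gives $\hat\xi_2\to\xi$.

If this moment is infinite, then $\limsup h\log Y_{n:n}=\infty$ a.s. Put $x=\kappa h/2$. By Lemma \ref{lemE}, eventually $k(t,u)\ge\kappa/h$ for all $u\in(1-x,1)$ and $t\in[1-x,U_{n:n})$. Since $Q(1-x)\le\mu/x$, for these $u$ we have
\[
q_{2n}(u)\ge\frac\kappa h\Big(Y_{n:n}-\frac\mu x\Big).
\]
Integrate \eqref{local} over $(1-x,1)\subset J_m$, and use $\ell\in L^1$. Along a subsequence on which $h\log Y_{n:n}\to\infty$, this gives $\int_{1-x}^1\gamma\ge x\log Y_{n:n}-o(1)$. Since $\gamma\ge0$, equation \eqref{diff} shows that $\limsup\hat\xi_2=\infty$.
\end{proof}

\section{Examples and comparison}\label{sec4}

\subsection{Quantile models}
\noindent
We take the Epanechnikov kernel and examine the models used by \cite{pr}.

The Govindarajulu distribution with location zero has $q(u)\propto u^{\beta-1}(1-u)$. Assumption 6 and the condition of Corollary \ref{cor2}(c) hold. If $0<\beta<1$, Assumptions 3 and 5 hold with $p=2$, so $\hat\xi_2$ with $h=n^{-1/2}$ satisfies \eqref{lil}. Both $f$ and $q$ are unbounded here, and the earlier theorems do not apply. If $\beta=1$, then $E(Y^{-p})$ is finite for $1<p<2$ and infinite for $p=2$. With $h=n^{-a}$, the error of $\hat\xi_2$ is then $\mathcal O(n^{-a})$ a.s.\ for every $a\in(0,1/2)$. For $a=1/2$ the estimator is $-\infty$ infinitely often.

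The three generalized lambda distributions in that paper have $Q(0+)>0$, and $q$ is a polynomial that is positive on $[0,1]$. Corollary \ref{cor2} again gives \eqref{lil} for $\hat\xi_2$.

The power-Pareto model $Q(u)\propto u^{\beta}(1-u)^{-\beta'}$ was fitted there to shrub widths, with $\beta=0.6368$ and $\beta'=0.1016$. For $0<\beta,\beta'<1$, Corollary \ref{cor2} gives \eqref{lil} for $\tilde\xi_2$. The support is unbounded, and for $\hat\xi_2$ with $h=n^{-1/2}$ we obtain from \eqref{Lam} only the bound $\mathcal O(n^{-1/2}\log n)$. When $\beta'=0$, \eqref{lil} holds for $\hat\xi_2$ as well, with
\[
\sigma^2=\frac{(1-\beta)^2}{1+\beta}\int_0^1u^{-\beta}(1+\log u)^2\,du=\frac{1+\beta^2}{1-\beta^2}.
\]

\subsection{Comparative study}
\noindent
Table \ref{tab} compares the rates under the distributional conditions of \cite{pr}.

\begin{table}[ht]
\centering
\caption{Almost sure error when $E(Y^{-2})<\infty$, each result taken at its best bandwidth. ``Exact'' refers to \eqref{lil}.}\label{tab}
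\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|c|l|c|c|}
\hline
Estimator & Conditions & Earlier bound & This paper\\ \hline
$\hat\xi_1$ & $f''$ bounded & $\mathcal O(\gamma_n^{-1}\lambda_n^{2/3})$ & $\mathcal O(n^{-1/2}\log^2n)$\\
$\hat\xi_1$ & also $E(X^r)<\infty$, some $r>1$ & $\mathcal O(\gamma_n^{-1}\lambda_n^{2/3})$ & $\sigma\lambda_n$, exact\\
$\hat\xi_2$ & $f''$ and $q''$ bounded & $\mathcal O(\lambda_n^{2/3})$ & $\sigma\lambda_n$, exact\\ \hline
\end{tabular}
\end{table}

In the last row, derivatives of $f$ must be understood on its support, because a bounded $q$ forces $f$ to jump at the ends. In that setting the term $h$ in our bound cannot be removed. Let $X$ be uniform on $(1,2)$, so that $q=1$ and $\xi=0$, and let $n^{-1/2}\le h\to0$. By Lemma \ref{lemE}, eventually $\Gamma(t)\le\kappa h/2$ for $t\le\kappa h/4$. For these $t$ we have $\int_0^1k(t,u)\,du\le1-\kappa^2/2$, and for all other $t$ this integral is at most $1$. Jensen's inequality gives
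\[
\hat\xi_2-\xi\le\log\int_0^1q_{2n}(u)\,du\le-\kappa^3h/8\qquad\text{for all large $n$, a.s.}
\]
The bound $\mathcal O(h^2\vee\lambda_n/h)$ in Theorem 3.2 of \cite{pr} is therefore false as stated when $h/\lambda_n^{1/2}\to\infty$. Their argument controls $q_{2n}$ only on $[\epsilon,1-\epsilon]$, while $\hat\xi_2$ integrates over all of $(0,1)$. For $n^{-1/2}\le h=o(\lambda_n^{1/2})$, our bound $\mathcal O(h+\lambda_n)$ is of strictly smaller order than theirs. The example also shows that the restriction $\bar h_n=o(\lambda_n)$ cannot be dropped from the law of the iterated logarithm for $\hat\xi_2$.

\section{Conclusion}\label{sec5}
\noindent
Under length-biased sampling, both plug-in estimators of the quantile-based entropy attain the almost sure rate $(\log\log n/n)^{1/2}$ with the efficient constant, provided that the bandwidth is suitably small. The first is also asymptotically normal and efficient. For the second, strong consistency with $h=n^{-a}$, $0<a\le1/2$, is decided by two moments of the observed variable, and holding the quantile density estimate constant near the boundary removes the condition on the upper tail. We have not proved a central limit theorem for the second estimator. That would require identifying the terms of order $n^{-1/2}$ which Theorem \ref{thm2} only bounds.

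\end{document}
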